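# How Large Is the Exact Pareto Front of a Multi-Objective MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ju and Shroff showed that neighboring vertices of the Pareto front of a discounted Multi-Objective Markov Decision Process (MO-MDP) almost surely differ in one state. The front can therefore be found by local search, but their theorem does not say how long the search takes. We extend the theorem to every transition kernel, every initial distribution and faces of every dimension, and then use the extension to count the faces.

Consider $S$ states, $A$ actions, a fixed number $D$ of objectives and effective horizon $H=1/(1-\gamma)$. If arbitrary rewards of norm at most one receive Gaussian noise of standard deviation $\sigma$, the expected number of faces is
$$\widetilde O\Big(\big(S\sqrt{H(1+1/\sigma)}\big)^{D-1}\Big).$$
A lower bound shows that the exponents of $S$, $H$ and $1/\sigma$ are all optimal. We also list the front with polynomial delay, for any number of objectives and arbitrary rewards, when the initial distribution has full support. Without full support, this is impossible unless P = NP.

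## 1 Introduction

The Pareto front of an MO-MDP records every efficient trade-off between its objectives. A decision maker who has computed it can respond to a new preference without planning again. Li, Ju and Shroff [1] made this computation local through their *distance-one property*: for a positive initial distribution and almost every choice of kernel and rewards, the endpoints of a boundary edge of the return polytope are deterministic policies that differ in one state.

This leaves three gaps. First, the exceptional null set could contain every deterministic or sparse kernel, including all grid worlds. Second, the resulting search builds a $D$-dimensional convex hull at each vertex, which is expensive when $D$ is large. Third, and most importantly, the search spends one iteration per vertex, and there are $A^S$ candidates. The evidence for scalability in [1] is an experiment with $D=3$, in which the vertex count is fitted by a multiple of $S^3A$. We are led to ask:

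> *How many faces does the exact Pareto front have, and can all of them be found in polynomial time?*

We make three contributions.

1. **Distance-$k$ Property.** For every kernel, almost every reward and every initial distribution, a $k$-dimensional boundary face is obtained by adding exactly $k$ state-action pairs to one deterministic policy (Theorem 1). The case $k=1$ implies the theorem of [1].

2. **Size of the Pareto Front.** Our main result is that, under independent reward noise and for fixed $D$, the expected number of faces is polynomial, whatever the kernel (Theorem 2). For Gaussian noise, the bound is attained up to logarithmic factors once $S$ and $H$ are at least logarithmically large (Theorem 3).

3. **Search with Polynomial Delay.** For a positive initial distribution, we list the Pareto faces, or only the vertices, with delay polynomial in the whole input, including $D$. No genericity is needed. Positivity cannot be dropped unless P = NP (Theorem 4).

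## 2 Related work

Two recent papers continue the geometric study in [1]. Luo and Pappas [2] treat average-cost unichain MO-MDPs through adjacency in the occupancy polytope. Sheebaelhamd, Viano, Cevher and Vernade [3] allow different policies to share a return, and join neighboring Pareto optimal policies by a path of single-state changes. These adjacency theorems do not bound the size of the front. In the worst case it is superpolynomial, already for two reachability objectives [4].

For general multi-objective linear programs, output-sensitive enumeration is known for a fixed number of objectives, with polynomial delay for two [5]. Our search uses reduced costs, as the multi-objective simplex method does [6], but it visits each face once however many policies attain it. Our hardness proof is a variation on the hardness of polytope containment [7].

Smoothed analysis [8] gives polynomial bounds on the Pareto sets of binary and bounded integer programs [9]. Occupancy measures are not integral, so those bounds do not cover MO-MDPs. Smoothed results for policy iteration [10] and for deterministic games [11, 12] concern a single objective. We know of no earlier polynomial smoothed bound for the front of a general MO-MDP.

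The closest work in technique is by Huiberts, Lee and Zhang [13]. They balance edge lengths against exterior angles to show that $A$ perturbed points in the plane have $O(\sqrt{\log A}+\sigma^{-1/2}\log^{1/4}A)$ hull edges in expectation. This is the case $S=1$, $\gamma=0$, $D=2$ of Theorem 2, and our counting argument is a higher-dimensional counterpart of their balance. Like theirs, our lower bound uses repeated folding in the spirit of Ben-Tal and Nemirovski [14].

Our estimates for near ties are relatives of the isolation lemma [15] and of the action-gap lemma for perturbed MDPs in [16]. The idea of conditioning on an optimal basis to obtain independent reduced costs is taken from Dyer, Frieze and McDiarmid [17].

## 3 Searching the Pareto front by its faces

### 3.1 Preliminaries

Let $(\mathcal S,\mathcal A,\mathbf P,r,\gamma)$ be an MO-MDP with $S$ states, $A\ge2$ actions and discount factor $0\le\gamma<1$. Each pair $e=(s,a)$ has a reward $r(e)\in\mathbb R^D$, where $D\ge2$. Throughout,
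$$d=D-1,\qquad H=1/(1-\gamma).$$

A stationary policy $\pi$ has values $V^\pi(s)\in\mathbb R^D$ and return $J^\pi=\sum_s\mu(s)V^\pi(s)$. Its occupancy $x^\pi(e)$ is the expected discounted number of uses of $e$ from the initial distribution $\mu$. Scaling $\mu$ is harmless, so we also allow $\mu=\mathbf 1$. The returns form a polytope $\mathbb J(\mu)$, the convex hull of the returns of deterministic policies. We use this and other standard facts about discounted MDPs from [18].

Let $F_\mu(w)$ be the face of $\mathbb J(\mu)$ that maximizes $w^\top J$. A point of a polytope is Pareto optimal exactly when it maximizes some $w>0$ [19]. Hence a face lies in the Pareto front exactly when it is contained in some $F_\mu(w)$ with $w>0$. We call it a *Pareto face*. Define
$$N=\#\{F_\mu(w):w\ne0\}.$$
This count includes all nonempty proper faces and all Pareto faces, of all dimensions.

A *menu* is a set $B$ of pairs with at least one action at each state. Its *excess* is $|B|-S$. We identify deterministic policies with menus of excess zero. Let $\mathbb J_B(\mu)$ be the set of returns of stationary policies supported on $B$.

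For a deterministic policy $\pi$, define the vector advantage
$$\Delta^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathbf P(s'|s,a)V^\pi(s')-V^\pi(s).$$
It vanishes on $\pi$. The performance difference identity states that
$$J^{\pi'}-J^\pi=\sum_e x^{\pi'}(e)\Delta^\pi(e).\tag{1}$$

For a scalar reward, the *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)\ge0$. Let $O(w)$ be the menu of pairs with zero gap for the reward $w^\top r$. Bellman's criterion gives
$$\pi\subseteq O(w)\iff w^\top\Delta^\pi(e)\le0\ \text{ for all }e.\tag{2}$$
In that case the gap of $e$ equals $-w^\top\Delta^\pi(e)$. We call the menus $O(w)$, $w\in\mathbb R^D$, *labels*. The next lemma is proved in Appendix A.

**Lemma 1.** *For every $\mu$ and $w$, we have $F_\mu(w)=\mathbb J_{O(w)}(\mu)$. If $\mu>0$, then also:*

1. *$J^\pi\in F_\mu(w)$ exactly when $\pi$ is supported on $O(w)$. Thus nonempty faces correspond bijectively to labels, preserving inclusion in both directions.*
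2. *For any deterministic $\pi\subseteq O(w)$, the direction space of $F_\mu(w)$ is spanned by $\{\Delta^\pi(e):e\in O(w)\}$.*

### 3.2 Algorithm overview

Assume $\mu>0$. The search stores each face as its label and makes two kinds of moves.

(a) **(Face Extension)** Add one pair to the current label, and pass to the smallest label containing the result.

(b) **(Edge Crossing)** If the current face is an edge, find its endpoints by solving two scalar MDPs restricted to its label.

The second move crosses an edge in one step, even when ties place many deterministic policies on it.

### 3.3 The search in detail

For a menu $X$, choose a deterministic $\pi\subseteq X$. By (2), the set $W(X)=\{w:X\subseteq O(w)\}$ is the cone
$$W(X)=\{w:\ w^\top\Delta^\pi(e)\le0\text{ for all }e,\text{ with equality for }e\in X\}.$$
Let $\operatorname{cl}(X)$ consist of the pairs whose inequalities are tight on all of $W(X)$. It equals $O(w)$ for $w$ in the relative interior of $W(X)$, so it is the smallest label containing $X$.

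A pair $e$ lies outside $\operatorname{cl}(X)$ exactly when some $w\in W(X)$ has $w^\top\Delta^\pi(e)\le-1$. A label $B$ belongs to a Pareto face exactly when some $w\in W(B)$ has $w\ge\mathbf 1$. Both tests are linear programs in $D$ variables.

**Algorithm 1 (Pareto face search).**

1. Maximize the sum of the objectives, and then each objective in turn, keeping only the optimal actions after each solve. Choose a remaining deterministic policy $\pi_0$ and enqueue $\operatorname{cl}(\pi_0)$.
2. While the queue is nonempty, remove a label $B$ and output it. Then do the following, never enqueuing a label twice.
   - For each $e\notin B$, enqueue $\operatorname{cl}(B\cup\{e\})$ if it passes the Pareto test.
   - If $B$ labels an edge with direction $u$, solve the MDP restricted to $B$ for the rewards $\pm u^\top r$. Enqueue $\operatorname{cl}(\pi_+)$ and $\operatorname{cl}(\pi_-)$, where $\pi_\pm$ are optimal deterministic policies.

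To list only the vertices, discard all labels of dimension greater than one and output those of dimension zero.

## 4 Why is the search short?

The analysis has four parts.

1. **Distance-$k$ property.** A facet corresponds to exactly $d$ simultaneous ties between actions.
2. **Upper bound.** Simultaneous near ties are rare, which limits the number of facets.
3. **Lower bound.** An explicit family of MDPs has nearly as many vertices as the upper bound allows.
4. **Delay.** Each face is processed in polynomial time.

Complete proofs are in Appendices A to D.

### 4.1 Distance-$k$ property

Call $r$ *generic* if, for each deterministic $\pi$, any $D$ or fewer of the vectors $\Delta^\pi(e)$, $e\notin\pi$, are linearly independent.

**Theorem 1.** *Fix any $\mathbf P$ and $\gamma$. Almost every $r$ is generic. For generic $r$, every $\mu$ and every $w\ne0$, there is a menu $B$ with*
$$F_\mu(w)=\mathbb J_B(\mu),\qquad |B|-S=\dim F_\mu(w).$$
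*In particular, the vertices of a $k$-dimensional boundary face are attained by deterministic policies that all agree outside one set of at most $k$ states. If $\mu>0$, then $B=O(w)$, and each point of the face is attained by exactly one stationary policy.*

**Proof Sketch.** Fix an optimal deterministic policy. The advantages of the other optimal pairs lie in $w^\perp$, so genericity makes them independent. By (1), each of these pairs that can be visited contributes one dimension.

Some condition on the rewards is necessary. With two identical absorbing states and $\mu>0$, crossing an edge changes the action in both.

### 4.2 Number of faces

We consider two models in which the vectors $r(e)$ are independent. All norms of vectors are Euclidean.

- **Gaussian model.** Here $r(e)=\bar r(e)+\sigma g(e)$, where $\|\bar r(e)\|\le1$, $\sigma>0$ and $g(e)\sim\mathcal N(0,I_D)$.
- **Bounded model.** Here $\|r(e)\|\le1$, and $w^\top r(e)$ has density at most $\phi$ for every unit vector $w$. For example, uniform rewards on $[0,1]^D$, divided by $\sqrt D$, satisfy this with $\phi=D$.

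**Theorem 2 (Main theorem).** *There is an absolute constant $C$ such that, for all $S,A,D,\mathbf P,\gamma$ and $\mu$,*
$$\mathbb E N\le\left[C\,S^2H\sqrt{\log A}\,\Big(\frac1\sigma+\sqrt{D+\log(SA)}\Big)\right]^{(D-1)/2}$$
*in the Gaussian model, and*
$$\mathbb E N\le\big[C\,S^2AH\phi\big]^{(D-1)/2}$$
*in the bounded model.*

**Proof Sketch.** It suffices to count the facets of $\mathbb J(\mathbf 1)$. Theorem 1 gives each facet $F$ exactly $d$ advantage vectors, which span a parallelepiped of some volume $\delta_F$. The surface area of the polytope controls $\sum_F\delta_F$. Around the normal of $F$, the unit preferences with $d$ near ties occupy an area of about $\varepsilon^d/\delta_F$ or more. So the probability of near ties controls $\sum_F1/\delta_F$. Cauchy–Schwarz combines the two estimates.

The probabilistic input is a quantitative form of the statement that ties almost never occur. It does not depend on the kernel or the discount factor.

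**Lemma 2 (Near ties).** *Give an MDP independent scalar rewards $\rho(e)$. For $k\ge1$, the probability that at least $S+k$ pairs have gap at most $\varepsilon$ is bounded by:*

1. *$\binom{SA}{k}(\phi\varepsilon)^k$, if all rewards have density at most $\phi$;*
2. *$\big(13S\sqrt{2\log A}\;\varepsilon/\sigma\big)^k$, if all rewards are Gaussian with variance $\sigma^2$ and arbitrary means.*

The second bound uses an exact description of the law of $V^*$: an explicit change of variables makes it uniform on a cube (Lemma 3 in Appendix B).

### 4.3 Tightness

**Theorem 3.** *For each $D\ge2$ there are constants $c_D,C_D>0$ with the following property. Put $\Lambda=H(1+1/\sigma)$ and $L=\log(2S\Lambda)$, and suppose that $\min\{S,H\}\ge C_DL$. Then there is an instance of the Gaussian model with $A=2$ such that, for every $\mu>0$,*
$$\mathbb E\,\#\{\text{Pareto optimal vertices}\}\ge c_D\big(S\sqrt\Lambda\,/L^{5/4}\big)^{D-1}.$$

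For these parameters, Theorem 2 gives $O_D\big((S\sqrt\Lambda\,L^{1/4})^{D-1}\big)$. The two bounds differ only by a power of $L$.

**Proof Sketch.** The maximum of two values minus their average is half their absolute difference. Two states can therefore fold an interval of preferences onto itself. Each fold doubles the number of ties and divides the signal by about four, so roughly $\sqrt\Lambda$ ties survive the noise. Copies of this construction in $d$ independent directions produce a grid of ties.

### 4.4 Delay and the role of full support

**Theorem 4.** *Let the data be rational, with $D$ part of the input.*

1. *If $\mu>0$, then for arbitrary rewards Algorithm 1 lists the label of every Pareto face exactly once, with polynomial delay. The same holds for its vertex version.*
2. *If $\mu$ may be concentrated on one state, then unless P = NP no algorithm lists the Pareto optimal vertices in time polynomial in the sizes of the input and output. This holds even for deterministic transitions and $\gamma=1/2$.*

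**Proof Sketch.** Edge crossings reach all Pareto vertices, and face extensions reach every Pareto face from any of its vertices. For hardness, one initial decision chooses between a cross-polytope and a zonotope encoding the cuts of a graph. The zonotope contributes new vertices exactly when a large cut exists.

## 5 Cost of finding the front

**Corollary 1.** *For fixed $D$ and every $\mathbf P$ and $\mu$, the exact Pareto front can be computed, as a union of sets $\mathbb J_B(\mu)$, in an expected number of arithmetic operations polynomial in $S$, $A$, $H$ and $1/\sigma$. In the bounded model the same holds with $\phi$ in place of $1/\sigma$.*

*Proof.* Run Algorithm 1 with initial vector $\mathbf 1$. By Lemma 1, the sets $\mathbb J_B(\mu)$ over the output labels have the required union. Each label needs polynomially many linear programs in $D$ variables and at most two scalar solves. Policy iteration performs a solve in a number of operations polynomial in $S$, $A$ and $H$ [20]. Theorem 2 bounds the expected number of labels. ∎

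Theorem 2 also bounds the expected number of iterations of the search in [1]. For $D=3$ and fixed $\gamma$, it gives $O(S^2A)$ vertices for independent uniform rewards. For standard Gaussian rewards it gives $O\big(S^2\sqrt{\log A\,\log(SA)}\big)$. The fitted growth rate $S^3A$ in [1] therefore cannot persist in either model.

## 6 Conclusion and future directions

The distance-one property is the first case of a correspondence between the dimension of a face and the number of tied actions. A quantitative form of this correspondence determines the polynomial exponents in the smoothed size of the Pareto front. For fixed $D$, it also gives an exact algorithm with polynomial expected cost.

Two questions remain open. One is the logarithmic gap between Theorems 2 and 3. The other is the correct rate when $S$ or $H$ is smaller than the logarithmic threshold in Theorem 3.

## Appendix A. Distance-$k$ property

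**Proof of Lemma 1.** Take a deterministic $\pi\subseteq O(w)$. By (1) and (2), $J^{\pi'}\in F_\mu(w)$ exactly when $x^{\pi'}$ is supported on $O(w)$. Changing $\pi'$ at states of zero occupancy does not change its return. This proves $F_\mu(w)=\mathbb J_{O(w)}(\mu)$. If $\mu>0$, every state has positive occupancy, which gives part 1.

By (1), the direction space of the face lies in the span in part 2. Conversely, for $e=(s,a)\in O(w)$, let $\pi^e$ be $\pi$ with its action at $s$ replaced by $a$. Its return lies in the face, and
$$J^{\pi^e}-J^\pi=x^{\pi^e}(e)\,\Delta^\pi(e),\qquad x^{\pi^e}(e)\ge\mu(s).\tag{3}$$
This proves part 2. ∎

The proof applies unchanged when the available actions depend on the state, as in the restricted MDPs of Algorithm 1.

**Proof of Theorem 1.** Suppose that the $r(e)$ are independent and that each gives probability zero to every affine hyperplane. Fix a deterministic $\pi$ and condition on the rewards in $\pi$. This fixes $V^\pi$. The vectors $\Delta^\pi(e)$, $e\notin\pi$, are then translates of the independent vectors $r(e)$. Each almost surely avoids the span of any $D-1$ or fewer of the others.

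There are finitely many policies, so $r$ is almost surely generic. This applies to both models of Section 4.2. The Gaussian case gives the claim for Lebesgue measure.

Now let $r$ be generic and $w\ne0$, and take a deterministic $\pi\subseteq O(w)$. The vectors $\Delta^\pi(e)$, $e\in O(w)\setminus\pi$, lie in $w^\perp$. By genericity there are at most $d$ of them, and they are independent.

Let $\mathcal R$ be the set of states with positive occupancy under the uniform policy on $O(w)$. Every policy supported on $O(w)$ has zero occupancy outside $\mathcal R$. Hence $F_\mu(w)=\mathbb J_B(\mu)$ for
$$B=\pi\cup\{(s,a)\in O(w):s\in\mathcal R\}.$$

The occupancies of policies supported on $B$ are exactly the nonnegative solutions of
$$\sum_a x(s,a)-\gamma\sum_e\mathbf P(s|e)\,x(e)=\mu(s),\qquad s\in\mathcal R,$$
where the variables are indexed by the pairs of $B$ with state in $\mathcal R$. The flow equations at other states read $0=0$.

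The restriction of $I-\gamma\mathbf P^\pi$ to $\mathcal R$ is invertible. So the coordinates $x(e)$, $e\in B\setminus\pi$, freely parametrize the solutions of these equations. The uniform policy gives a strictly positive solution. Therefore, on the nonnegative solutions, these coordinates fill a set with nonempty interior.

By (1) and the independence of the advantages, the map from occupancies to returns is injective, and its image has dimension $|B\setminus\pi|=|B|-S$. The vertices of $\mathbb J_B(\mu)$ are attained by deterministic policies contained in $B$. Finally, if $\mu>0$, then $\mathcal R=\mathcal S$ and an occupancy determines its policy. Lemma 1 then gives the uniqueness claim. ∎

## Appendix B. Number of faces

### B.1 Law of the optimal value

Consider independent scalar rewards $\rho(e)$. For $v\in\mathbb R^S$, put
$$\theta_{s,a}(v)=v(s)-\gamma\sum_{s'}\mathbf P(s'|s,a)v(s').$$
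The gap of $e$ is $\theta_e(V^*)-\rho(e)$.

**Lemma 3.** *Suppose that each $\rho(e)$ has distribution function $\Psi_e$ with a continuous positive density. Define*
$$G_s(v)=\prod_a\Psi_{s,a}\big(\theta_{s,a}(v)\big).$$
*Then the variables $G_s(V^*)$, $s\in\mathcal S$, are independent and uniform on $(0,1)$. The optimal policy $\pi^*$ is almost surely unique. Given $(\pi^*,V^*)$, the rewards outside $\pi^*$ are independent, and each has its original law conditioned on $\rho(e)\le\theta_e(V^*)$.*

*Proof.* Fix a deterministic $\pi$. Its value $v$ and its rewards determine each other through $\rho(e)=\theta_e(v)$, $e\in\pi$. This linear change of variables has determinant $\det(I-\gamma\mathbf P^\pi)>0$.

The policy is optimal exactly when $\rho(e)\le\theta_e(v)$ for all $e\notin\pi$, and equality has probability zero. This proves uniqueness and the conditional statement. It also shows that $V^*$ has density
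$$p(v)=\sum_\pi\det(I-\gamma\mathbf P^\pi)\prod_{e\in\pi}\Psi'_e(\theta_e(v))\prod_{e\notin\pi}\Psi_e(\theta_e(v)).$$

Row $s$ of the Jacobian matrix of $G=(G_s)_s$ is
$$\sum_a\Psi'_{s,a}(\theta_{s,a}(v))\prod_{b\ne a}\Psi_{s,b}(\theta_{s,b}(v))\;\nabla\theta_{s,a}.$$
Expand the determinant by linearity in each row. There is one term for each deterministic policy, and the sum is exactly $p(v)>0$.

The map $G$ is also injective. For $v\ne v'$, choose $s$ maximizing $|v(s)-v'(s)|$, say with $v(s)>v'(s)$. Then for every $a$,
$$\theta_{s,a}(v)-\theta_{s,a}(v')\ge(1-\gamma)\big(v(s)-v'(s)\big)>0,$$
so $G_s(v)>G_s(v')$.

Thus $G$ is a diffeomorphism onto an open subset of $(0,1)^S$, and $G(V^*)$ has density one on that subset. The subset must have volume one, so $G(V^*)$ is uniform on the cube. ∎

### B.2 Proof of Lemma 2

*Part 1.* On the event in question, there is a set $T$ of $k$ pairs that have gap at most $\varepsilon$ and avoid some optimal deterministic policy. Deleting $T$ leaves a menu and does not change the optimal value.

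Fix a set $T$ of $k$ pairs whose complement is a menu, and let $v_T$ be the optimal value after deleting $T$. This value depends only on the rewards outside $T$. For $T$ to be a witness, each $\rho(e)$ with $e\in T$ must lie in $[\theta_e(v_T)-\varepsilon,\theta_e(v_T)]$. This has probability at most $(\phi\varepsilon)^k$. Sum over $T$.

*Part 2.* Put $\tau=\sqrt{2\log A}>1$ and $\eta=\varepsilon/\sigma$. We may assume $\eta\le1/(3\tau)$, since otherwise the bound exceeds one. Let $\Phi$ be the standard normal distribution function, and let $\ell=-\log\Phi$. We first claim that
$$\Phi'(t)/\Phi(t)\le2\big(1+\max\{t,0\}\big)\,\ell(t).\tag{4}$$
We use the Mills ratio bound $\Phi'(t)\le(1+t)(1-\Phi(t))$ for $t\ge0$. For $t\ge0$, the claim follows because $\Phi(t)\ge1/2$ and $1-\Phi(t)\le\ell(t)$. For $t\le0$, we have $\Phi(t)\le\frac12\exp(-t^2/2)$, and so
$$\Phi'(t)/\Phi(t)\le1+|t|\le2\log2+t^2\le2\ell(t).$$

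Next we claim that
$$q(t):=\frac{\Phi(t)-\Phi(t-\eta)}{\Phi(t)}\le\eta\Big(12\tau\,\ell(t)+\frac1A\Big).\tag{5}$$
If $t\ge\tau+\eta$, then $q(t)\le2\eta\,\Phi'(\tau)\le\eta/A$. If $t<\tau+\eta$ and $0\le y\le\eta$, then
$$\Phi'(t-y)\le\Phi'(t)\exp\big((\tau+\eta)\eta\big)\le2\Phi'(t).$$
In this case (4) gives $q(t)\le4\eta(1+\tau+\eta)\ell(t)\le12\tau\eta\,\ell(t)$. This proves (5).

Set $t_e=(\theta_e(V^*)-\mathbb E\rho(e))/\sigma$. By Lemma 3,
$$Y=\sum_e\ell(t_e)=-\sum_s\log G_s(V^*)$$
is a sum of $S$ independent exponential variables of mean one. Hence $\mathbb EY=S$ and
$$\mathbb EY^k=S(S+1)\cdots(S+k-1)\le k!\,S^k.$$

Given $(\pi^*,V^*)$, the pairs $e\notin\pi^*$ have gap at most $\varepsilon$ independently, with probabilities $q(t_e)$. The conditional probability that at least $k$ of them do so is at most $(\sum_eq(t_e))^k/k!$. By (5), the unconditional probability is at most
$$\frac{\eta^k}{k!}\,\mathbb E(12\tau Y+S)^k\le\frac{(13\tau\eta)^k}{k!}\,\mathbb EY^k\le(13S\tau\eta)^k.$$
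The first inequality uses Minkowski's inequality and $S\le(\mathbb EY^k)^{1/k}$. ∎

### B.3 From near ties to faces

Let $\omega=2\pi^{D/2}/\Gamma(D/2)$ be the area of the unit sphere in $\mathbb R^D$, and let $R=\max_e\|r(e)\|$. Let $Z_\varepsilon$ be the random set of unit vectors $w$ for which at least $S+d$ pairs have gap at most $\varepsilon$ under $w^\top r$.

**Proposition 1.** *Suppose that $S(A-1)\ge D$, that $r$ is almost surely generic, and that $\Pr(w\in Z_\varepsilon)\le\kappa\varepsilon^d$ for every unit $w$ and every $\varepsilon>0$. Then, for every $\mu$,*
$$\mathbb EN\le3^d\,\omega\,\big(d!\,\kappa\,(SH)^d\,\mathbb ER^d\big)^{1/2}.$$

*Proof.* Fix a generic $r$. By Lemma 1 with $w=0$, the polytope $\mathbb J(\mathbf 1)$ has dimension $D$. Let $f$ be its number of facets.

**Reduction to facets.** By Lemma 1, $N$ is at most the number of labels $O(w)$ with $w\ne0$. Each such label is contained in the label of a facet of $\mathbb J(\mathbf 1)$, which has excess $d$ by Theorem 1. A menu with $n_s$ actions at state $s$ contains
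$$\prod_s(2^{n_s}-1)\le3^{\sum_s(n_s-1)}\tag{6}$$
menus. Hence $N\le3^df$.

For each facet $F$, let $w_F$ be its outer unit normal. Write $O(w_F)=\pi\cup\{e_1,\dots,e_d\}$, where $\pi$ is the lexicographically first deterministic policy in the label. Let $\delta_F>0$ be the $d$-dimensional volume of the parallelepiped spanned by $\Delta^\pi(e_1),\dots,\Delta^\pi(e_d)\in w_F^\perp$.

**The sum of $\delta_F$.** The facet contains the simplex with vertices $J^\pi,J^{\pi^{e_1}},\dots,J^{\pi^{e_d}}$. By (3) with $\mu=\mathbf 1$, this simplex has volume at least $\delta_F/d!$. The polytope lies in a ball of radius $SHR$. Surface area is monotone under inclusion of convex bodies, so
$$\sum_F\delta_F\le d!\,\omega\,(SHR)^d.\tag{7}$$

**The sum of $1/\delta_F$.** On the unit sphere, consider the map
$$\psi(w)=\big(-w^\top\Delta^\pi(e_i)\big)_{i=1}^d.$$
It vanishes at $w_F$, where its Jacobian determinant has absolute value $\delta_F$. Choose a neighborhood of $w_F$ on which $\psi$ is a diffeomorphism and $w^\top\Delta^\pi(e)<0$ for all $e\notin O(w_F)$.

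Suppose that $w$ lies in this neighborhood and $\psi(w)\in[0,\varepsilon]^d$. Then $\pi$ is optimal by (2), and each $e_i$ has gap at most $\varepsilon$. Thus $w\in Z_\varepsilon$. As $\varepsilon\to0$, the set of such $w$ has area $(1+o(1))\varepsilon^d/\delta_F$.

The finitely many neighborhoods can be chosen disjoint. Therefore
$$\sum_F\frac1{\delta_F}\le\liminf_{\varepsilon\to0}\varepsilon^{-d}\operatorname{area}(Z_\varepsilon).$$
Now take expectations over $r$. Fatou's lemma and Fubini's theorem give
$$\mathbb E\sum_F\frac1{\delta_F}\le\omega\kappa.\tag{8}$$

Finally, Cauchy–Schwarz gives
$$(\mathbb Ef)^2\le\Big(\mathbb E\sum_F\delta_F\Big)\Big(\mathbb E\sum_F\frac1{\delta_F}\Big).$$
Substituting (7) and (8) completes the proof. ∎

### B.4 Proof of Theorem 2

If $S(A-1)\le d$, then (6), applied to the menu of all pairs, gives $N\le3^d$. Both bounds follow for large $C$, since $\phi\ge1/2$ in the bounded model. Otherwise we apply Proposition 1. Both models are almost surely generic by Appendix A. By Stirling's formula, $\omega\le\omega\sqrt{d!}\le C_0^d$ for an absolute constant $C_0$.

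In the bounded model, $R\le1$ and Lemma 2 allows $\kappa=(SA\phi)^d/d!$. Hence
$$\mathbb EN\le(3C_0)^d(S^2AH\phi)^{d/2}.$$

In the Gaussian model, the rewards $w^\top r(e)$ have variance $\sigma^2$ for each unit $w$. Lemma 2 allows $\kappa=(13S\sqrt{2\log A}/\sigma)^d$. Hence
$$\mathbb EN\le(3C_0)^d\left[13S^2H\sqrt{2\log A}\;\frac{(\mathbb ER^d)^{1/d}}{\sigma}\right]^{d/2}.$$

It remains to bound the moment of $R$. Let $n$ be the least even integer with $n\ge d+\log(SA)$. Then
$$\mathbb E\|g(e)\|^n=D(D+2)\cdots(D+n-2)\le(D+n)^{n/2}.$$
Bounding the maximum of the $n$-th powers by their sum gives
$$(\mathbb ER^d)^{1/d}\le1+\sigma(SA)^{1/n}\sqrt{D+n}\le1+C_1\sigma\sqrt{D+\log(SA)}$$
for an absolute constant $C_1$. This proves the Gaussian bound. ∎

## Appendix C. Tightness

We prove Theorem 3. Constants in this appendix depend only on $D$, and $C_D$ is taken sufficiently large. In particular, we may assume $L\ge1$.

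**Anchor states.** Create absorbing states $z_0,\dots,z_D$. Both actions at $z_i$ have mean reward $b_i$, where
$$b_0=0,\qquad b_i=\tfrac12(\mathbf e_i-\mathbf e_D)\quad(1\le i\le d),\qquad b_D=\tfrac14\mathbf e_D,$$
and the $\mathbf e_i$ are the coordinate vectors.

Fix a small constant $\eta>0$. Let $E_1$ be the event that, for every $i$, we have $\|g(z_i,1)-b_i\|\le\eta$ and $g(z_i,2)<g(z_i,1)$ coordinatewise. Its probability is a positive constant, independent of $\sigma$. On $E_1$, the vector
$$y_i=\frac{r(z_i,1)-r(z_0,1)}{1+\sigma}$$
is within $2\eta$ of $b_i$ for $1\le i\le D$.

For $t\in\mathbb R^d$, define $w(t)$ by
$$w(t)^\top y_i=t_i\quad(1\le i\le d),\qquad w(t)^\top y_D=1.$$
If $y_i=b_i$ for all $i$, the solution is $w_i=4+2t_i$ and $w_D=4$. So for small $\eta$, the affine map $w(\cdot)$ is well defined on $E_1$ and sends $[-1,1]^d$ into $[1,7]^D$.

For $t\in[-1,1]^d$, let $V_t$ and $Q_t$ be the optimal values for $w(t)^\top r$, divided by $(1+\sigma)H$. Action 1 is optimal at every anchor, since $w(t)>0$. Hence
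$$V_t(z_i)-V_t(z_0)=t_i\quad(1\le i\le d),\qquad V_t(z_D)-V_t(z_0)=1.\tag{9}$$

**Parameters.** All other pairs have mean reward zero. There are at most $2S$ of them. A Gaussian tail bound gives an event $E_2$, independent of $E_1$ and of probability at least $1/2$, on which all their rewards have norm $O(\sigma\sqrt L)$. On $E_1\cap E_2$, these pairs therefore satisfy
$$\frac{|w(t)^\top r(e)|}{(1+\sigma)H}\le\xi:=\frac{C'\sqrt L}{\Lambda}\qquad\text{for all }t\in[-1,1]^d,\tag{10}$$
with a constant $C'\ge1$.

Let $k$ be the largest integer with $4^{k+1}\xi<1$, and put $m=\lfloor(S-D-1)/(2kd)\rfloor$. Since $\Lambda\ge H\ge C_DL$ and $S\ge C_DL$, we have
$$1\le k\le L\le H/2,\qquad 2^k\ge c\sqrt\Lambda/L^{1/4},\qquad m\ge cS/L\tag{11}$$
for a constant $c>0$.

Define
$$a_0=1,\qquad p_j=\frac{a_j}{4+a_j},\qquad a_{j+1}=\gamma p_j.$$
Then $(1-p_j)a_j=4p_j$ and $a_{j+1}^{-1}+\frac13\le\frac4\gamma\big(a_j^{-1}+\frac13\big)$. Since $\gamma^k\ge1-k/H\ge1/2$, it follows that
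$$4a_k\ge3(\gamma/4)^k\ge6\cdot4^{-k-1}>6\xi.\tag{12}$$

**Folding gadgets.** For each $i\in\{1,\dots,d\}$, create $m$ gadgets of type $i$. Each has its own states $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$, and we set $\alpha_0=z_i$ and $\beta_0=z_0$. For $0\le j<k$, the transitions are as follows.

- At $\alpha_{j+1}$, both actions move to $z_0$ with probability $p_j$. Otherwise, action 1 moves to $\alpha_j$ and action 2 moves to $\beta_j$.
- At $\beta_{j+1}$, both actions move to $z_D$ with probability $p_j$. Otherwise, they move to $\alpha_j$ or $\beta_j$ with equal probability.

We call $\alpha_k$ the *top* of the gadget. It has no incoming transitions. Any unused states are isolated and absorbing. From now on, assume that $E_1\cap E_2$ holds and that $r$ is generic. This has probability bounded below by a positive constant.

In a gadget of type $i$, put $h_j=V_t(\alpha_j)-V_t(\beta_j)$. By (9), (10) and the Bellman equations,
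$$h_0=t_i,\qquad \Big|h_{j+1}-\gamma\Big(\frac{1-p_j}{2}|h_j|-p_j\Big)\Big|\le2\xi.$$

Let $T(x)=2|x|-1$. The map $h\mapsto\gamma\big(\frac{1-p_j}2|h|-p_j\big)$ is $\frac12$-Lipschitz and sends $a_jx$ to $a_{j+1}T(x)$. By induction, $|h_j-a_jT^j(t_i)|\le4\xi$, where $T^j$ is the $j$-th iterate. The continuous function $q(t)=Q_t(\alpha_k,1)-Q_t(\alpha_k,2)$ is within $2\xi$ of $\gamma(1-p_{k-1})h_{k-1}$. Hence
$$\big|q(t)-4a_kT^{k-1}(t_i)\big|\le6\xi.\tag{13}$$

Divide $[-1,1]$ into $2^{k-1}$ equal intervals. At their successive endpoints, $T^{k-1}$ alternates between $1$ and $-1$. By (12) and (13), $q$ has strictly alternating signs as $t_i$ runs through these endpoints, whatever the other coordinates of $t$ are.

**Counting simultaneous ties.** For each type, choose one gadget and one interval. The intervals form a box. We use the Poincaré–Miranda theorem [21]: if the $i$-th of $d$ continuous functions on a $d$-dimensional box has opposite signs on the two sides perpendicular to axis $i$, for every $i$, then the functions have a common zero.

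The chosen functions $q$ thus have a common zero $t^*$. It lies in the interior of the box because the signs are strict. At $t^*$, both actions are optimal at the $d$ chosen tops. By Theorem 1, $O(w(t^*))$ has excess at most $d$, so there are no other ties. Consequently $t^*$ determines both the gadgets and the box, and we obtain $(m2^{k-1})^d$ distinct points $t^*$.

**From ties to vertices.** For a deterministic $\pi$, the set $\mathcal C_\pi=\{t\in\mathbb R^d:\pi\subseteq O(w(t))\}$ is convex by (2).

The $2^d$ deterministic policies in $O(w(t^*))$ differ only at tops, which have no incoming transitions. At the $i$-th chosen top, the difference $u_i$ between the two vector action values is therefore the same for all these policies. By genericity, $u_1,\dots,u_d$ span $w(t^*)^\perp$. Since $w(t)^\top y_D=1$, the affine functions $\zeta_i(t)=w(t)^\top u_i$ have $t^*$ as their only common zero. So they form affine coordinates on $\mathbb R^d$.

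Pairs outside $O(w(t^*))$ keep a strictly negative scalar advantage near $t^*$. Hence, near $t^*$, the $2^d$ sets $\mathcal C_\pi$ are exactly the orthants in the coordinates $\zeta_i$.

Choose one linear function $\lambda$ on $\mathbb R^d$ whose coefficients are all nonzero in each of these finitely many coordinate systems. At each $t^*$, one orthant has $t^*$ as the unique minimizer of $\lambda$. Assign its policy $\pi$ to $t^*$. By convexity, $t^*$ is the unique minimizer of $\lambda$ on all of $\mathcal C_\pi$, so the assignment is injective.

For $t$ near $t^*$ in the interior of that orthant, we have $O(w(t))=\pi$ and $w(t)>0$. By Lemma 1, the assigned policies are labels of distinct Pareto optimal vertices. With probability at least a positive constant, there are thus at least $(m2^{k-1})^d$ such vertices. The estimates (11) complete the proof. ∎

## Appendix D. Delay and hardness

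**Proof of Theorem 4, part 1.** Step 1 of Algorithm 1 selects a vertex of $F_\mu(\mathbf 1)$, which is Pareto optimal. By Lemma 1, $\operatorname{cl}(\pi)$ labels the smallest face containing $J^\pi$. So the initial label and the labels produced by edge crossings are those of the intended vertices. Every enqueued label therefore belongs to a Pareto face.

Suppose that the search reaches $B$, and that $B'\supsetneq B$ is a Pareto label. For $e\in B'\setminus B$,
$$B\subsetneq\operatorname{cl}(B\cup\{e\})\subseteq B'.$$
The middle label passes the Pareto test, so it is reached. Repeating the argument reaches $B'$. In particular, from a vertex the search reaches all incident Pareto faces, and then the other endpoints of all incident Pareto edges. An incident edge is reached in a single extension, so the vertex version also reaches these endpoints.

It remains to check that the graph of Pareto vertices and Pareto edges is connected. The closed normal cones of the finitely many Pareto vertices cover the connected set $\{w>0\}$, and each cone meets this set. Any two of them are therefore joined by a chain in which consecutive cones share a positive $w$. The two corresponding vertices lie in $F_\mu(w)$. The graph of this face is connected and lies in the front. Thus the search reaches every Pareto face.

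Processing a label takes $O((SA)^2)$ linear feasibility tests, some linear algebra, and at most two scalar MDP solves, which are also linear programs. Initialization takes $D+1$ solves and one closure. All coefficients are computed directly from the input and one deterministic policy, so they have polynomial bit length. Labels have $SA$ bits and can be stored in a trie to detect repetitions. The delay is therefore polynomial.

In the vertex version, process each edge as soon as it is found. A vertex generates at most $SA$ edges, so the delay between vertices is also polynomial. ∎

**Proof of Theorem 4, part 2.** Take a graph with vertices $1,\dots,n$ and $m\ge1$ edges, and an integer $K\ge1$. It is NP-hard to decide whether some cut has more than $K$ edges.

Orient the edges arbitrarily, and let $b_i\in\mathbb R^m$ be row $i$ of the signed incidence matrix. For signs $\epsilon_i\in\{\pm1\}$, the $\ell_1$ norm of $\sum_i\epsilon_ib_i$ is twice the size of the corresponding cut. Put $D=m+1$, and write $\widehat y=(y,-\sum_jy_j)$ for $y\in\mathbb R^m$.

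Build an MDP with states $0,\dots,n+1$, initial state $0$ and $\gamma=1/2$.

- At state $0$, either collect one of the $2m$ rewards $\pm2K\widehat{\mathbf e}_j$ and move to $n+1$, or collect zero and move to $1$.
- At state $i\in\{1,\dots,n\}$, collect one of the two rewards $\pm2^i\widehat b_i$ and move to $i+1$.
- State $n+1$ is absorbing with reward zero.

Duplicate actions so that all states have equally many. The returns of deterministic policies are $\pm2K\widehat{\mathbf e}_j$ and $\sum_i\epsilon_i\widehat b_i$. Every return has coordinate sum zero, so every return is Pareto optimal.

The vertex set equals $\{\pm2K\widehat{\mathbf e}_j\}$ exactly when every $\sum_i\epsilon_ib_i$ lies in the $\ell_1$ ball of radius $2K$. This happens exactly when no cut has more than $K$ edges.

Suppose that an enumeration algorithm runs in time polynomial in its input and output. Run it for the time it is allowed on an output consisting of these $2m$ points. It halts within that time with exactly this list if and only if no cut has more than $K$ edges. This decides the cut problem in polynomial time. ∎
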